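# Calibration of genetic pathway tests at extreme significance levels

Claude

*Autonomous unpublished manuscript*

## Summary

Pathway tests are applied at very small significance levels, where a central limit theorem does not control the ratio of the true Type I error to its nominal value. We control this ratio for the statistic of Liu et al. (2019), allowing any number of variants and strong linkage disequilibrium. We assume independent, identically distributed errors with an exponential moment and more than two support points, $O(n^{1/3})$ adjusting covariates for sample size $n$, and a kernel matrix that is not dominated by its negative eigenvalues. Let $\delta$ be the largest row norm and $\rho$ the spectral norm of the normalized kernel. A data-driven Gaussian reference distribution has vanishing relative error at level $\zeta$ when $\log(1/\zeta)$ is of smaller order than an explicit threshold. As $\rho$ increases, this threshold passes through the three regimes $\delta^{-2/3}$, $(\delta\rho^2)^{-1/3}$ and $(\rho/\delta)^{2/3}$. A skewness-matched reference attains $\delta^{-2/3}$ for every $\rho$. The first threshold is sharp in the worst case given the orders of $\delta$ and $\rho$, the second is sharp given the order of $\delta$, and the exponential moment is necessary. As a corollary, the normal approximation, corrected for kurtosis, has vanishing relative error up to $o(\rho^{-1/3})$ standard deviations.

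*Some key words:* Cramér-type moderate deviation; Genetic pathway analysis; Invariance principle; Linkage disequilibrium; Quadratic form; Relative error.

## 1. Introduction

A standard way to test a pathway for association with a trait is to add up the squared score statistics of its variants (Goeman et al., 2006; Wu et al., 2011). Liu et al. (2019) centred and scaled this sum so that it can be used when the number of variants $p$ exceeds the sample size $n$. Their Theorem 1 gives a standard normal null limit under Gaussian errors. It requires that $p/n$ have a finite positive limit, that the linkage disequilibrium matrix have spectral norm $o(p^{1/2})$, and that the variance be nondegenerate.

One difficulty in applying this result is that a few large haplotype blocks can make the null distribution far from normal. Invariance principles address this by comparing a quadratic form with its Gaussian counterpart (Rotar', 1979; Götze & Tikhomirov, 1999; Mossel et al., 2010). Regression tests that allow both normal and nonnormal limits have been developed by Wang & Xu (2021), Anatolyev & Sølvsten (2023) and Lim et al. (2026). These results concern absolute error or fixed significance levels.

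A second difficulty is that multiple testing makes the level small, so that only relative error is informative. Liu et al. (2019) proposed an Edgeworth correction for this situation, but its remainder is also absolute. Relative-error results are available for norms of sums of identically distributed vectors, with constants that depend on the limiting Gaussian law (Bentkus & Račkauskas, 1990; Fang et al., 2023). For general coefficient matrices, the closest result we know is that of Fang & Koike (2023). For quadratic forms with zero diagonal in sub-Gaussian variables, it justifies the normal approximation up to $o(\Delta^{-1/5})$ standard deviations, where $\Delta$ is, up to logarithmic factors, the index in § 2.4. It does not apply when the limit is not normal.

In this paper we treat the two difficulties together. Under the conditions in § 2.1, we prove an invariance principle in relative error that restricts neither $p$ nor the size of the leading eigenvalue. We use it to calibrate the statistic of Liu et al. (2019) with estimated error moments, and we determine the worst-case range of levels over which the calibration is accurate. For identically distributed errors, the normal range is extended to $o(\Delta^{-1/3})$, with a nonzero diagonal and only an exponential moment. All proofs are in the Appendix.

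## 2. Methods

### 2.1. *Model and statistics*

Consider the model
$$y=X\alpha+G\beta+\varepsilon,$$
where $X$ is a fixed $n\times d$ covariate matrix of rank $d$ and $G=(G_1,\ldots,G_p)$ is a fixed genotype matrix. The null hypothesis is $H_0:\beta=0$. Let $P_X=I_n-X(X^{\rm T}X)^{-1}X^{\rm T}$, assume that each $P_XG_j\ne0$, and put
$$A=\sum_{j=1}^p\frac{P_XG_jG_j^{\rm T}P_X}{G_j^{\rm T}P_XG_j},\qquad A_1=A-\frac{p}{n-d}P_X,\qquad B=\frac{A_1}{\|A_1\|_{\rm F}},$$
where $A_1\neq0$. The nonzero eigenvalues of $A$ are those of the covariate-adjusted linkage disequilibrium matrix $\Sigma$. Given an estimator $\hat\sigma^2$ of the error variance, the statistic of Liu et al. (2019) is
$$T_{\rm H}=y^{\rm T}By/(2^{1/2}\hat\sigma^2).$$

Two features of the design govern its tail:
$$\rho=\|B\|_2,\qquad \delta=\max_i\delta_i,\quad\text{where }\delta_i^2=\sum_jB_{ij}^2 .$$
The index $\rho$ measures the dominance of one eigenvector, and $\delta$ that of one individual. Since $\sum_i\delta_i^2=1$, we have $n^{-1/2}\le\delta\le\rho\le1$. Strong linkage disequilibrium need not make $\delta$ large. For example, if $X$ is an intercept and all columns of $G$ equal one common variant, then $\rho\to1$ while $\delta\asymp n^{-1/2}$.

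Write $\mu_k=E(\varepsilon_1^k)$, $\sigma^2=\mu_2$, $\kappa=\mu_3/\sigma^3$ and $\omega=(\mu_4/\sigma^4-1-\kappa^2)^{1/2}$. Fix a constant $K\ge1$.

*Condition* 1. The errors are independent and identically distributed with mean zero, $E\exp\{|\varepsilon_1|/(K\sigma)\}\le2$ and $\omega\ge1/K$. Also, $d\le Kn^{1/3}$.

*Condition* 2. We have $\lambda_{\max}(B)\ge\rho/K$.

*Remark* 1. The quantity $\omega$ vanishes only for two-point distributions. Because $\lambda_{\min}(A_1)\ge-p/(n-d)$, Condition 2 holds whenever $\|\Sigma\|_2\ge(1+1/K)p/(n-d)$. As $\|\Sigma\|_2\ge\|\Sigma\|_{\rm F}^2/p$, it follows for large $n$ and suitable $K$ from the assumptions $p/n\to\gamma$ and $\|\Sigma\|_{\rm F}^2/p\ge\gamma+\eta$, $\eta>0$, of Liu et al. (2019).

Throughout, $c$ and $C$ denote small and large positive constants that depend only on $K$.

### 2.2. *Reference distributions*

Let $a=(B_{11},\ldots,B_{nn})^{\rm T}$ and $M=B-\mathrm{diag}(a)$. For independent pairs $(U_i,W_i)$ with common law $\nu$, define
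$$Q=U^{\rm T}MU+a^{\rm T}W,\qquad H_\nu(x)=\mathrm{pr}(Q>x).\tag{1}$$
Since $BX=0$ and $\mathrm{tr}(B)=0$, under $H_0$ the variable $y^{\rm T}By/\sigma^2$ has the form (1) with $(U_i,W_i)=(\varepsilon_i/\sigma,\varepsilon_i^2/\sigma^2-1)$.

A *reference law* is the law of
$$U_1=2^{-1/2}(z+\xi),\qquad W_1=\kappa U_1+\omega z',\tag{2}$$
where $z,z',\xi$ are independent, $z$ and $z'$ are standard normal, and $\xi$ is chosen in one of two ways.

* In the *Gaussian reference*, $\xi$ is standard normal. Then $H_\nu$ can be computed by inverting an explicit characteristic function (Imhof, 1961). This construction is close to that of Wang & Xu (2021).
* In the *skewness-matched reference*, $\xi$ is the two-point variable with mean zero, variance one and third moment $2^{3/2}\kappa$, so that $E(U_1^3)=\kappa$. Such matching is familiar from the wild bootstrap (Mammen, 1993; Deng & Zhang, 2020).

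Both references reproduce the covariance matrix of $(\varepsilon_1/\sigma,\varepsilon_1^2/\sigma^2-1)$.

We first compare two fixed laws. For $\ell\ge2$, let $t=\min(\ell^{1/2},\rho^{-1})$.

**Proposition 1.** *Let $\nu_0$ be a reference law with $\omega\ge1/K$, and let $\nu_1$ be any law with mean zero. Suppose that both satisfy*
$$E\exp\{(|U_1|+|W_1|^{1/2})/K\}\le2.\tag{3}$$
*Let $e_2$ be the largest absolute difference between the entries of their covariance matrices, and $e_3$ the absolute difference between their values of $E(U_1^3)$. For $x$ with $H_{\nu_0}(x)>0$, put $\ell=2-\log H_{\nu_0}(x)$ and*
$$\mathcal E=\delta\ell^{3/2}+e_2\ell+e_3\min(\delta\rho^2\ell^3,\ \delta\ell^{3/2}/\rho).$$
*Suppose that $\mathcal E\le c$, and that either Condition 2 holds or $\rho^2\ell\le c$. Then, for $t|u|\le c$,*
$$\left|\frac{H_{\nu_1}(x+u)}{H_{\nu_0}(x)}-1\right|\le C\{\mathcal E^{1/7}+(t|u|)^{1/2}\}.$$

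The proposition holds for every symmetric matrix $B$ with $\|B\|_{\rm F}=1$.

### 2.3. *Type I error at extreme significance levels*

In practice the error moments must be estimated. The estimators should fail with probability much smaller than the level, so we use the median-of-means device (Nemirovsky & Yudin, 1983).

Without reference to $y$, divide the sample into $J=\lfloor n^{1/3}\rfloor$ blocks whose sizes differ by at most one. Regress $y$ on $X$ within each block, and divide the sum of the $k$th powers of the residuals by the block size minus $d$. Let $\hat\mu_k$ be the median of these values over the blocks $(k=2,3,4)$, and put
$$\hat\sigma^2=\hat\mu_2,\qquad\hat\kappa=\hat\mu_3/\hat\sigma^3,\qquad\hat\omega^2=\max(0,\hat\mu_4/\hat\sigma^4-1-\hat\kappa^2).$$
Let $\hat\nu$ be the law (2) with these estimates. We denote the $p$-value $H_{\hat\nu}(2^{1/2}T_{\rm H})$ by $\pi_{\rm G}$ for the Gaussian reference and by $\pi_{\rm S}$ for the skewness-matched reference. If a statistic is undefined, the test does not reject.

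The corresponding thresholds are
$$\ell_{\rm G}=\begin{cases}\delta^{-2/3},&\rho\le\delta^{1/2},\\(\delta\rho^2)^{-1/3},&\delta^{1/2}\le\rho\le\delta^{1/4},\\(\rho/\delta)^{2/3},&\rho\ge\delta^{1/4},\end{cases}\qquad\qquad\ell_{\rm S}=\delta^{-2/3}.\tag{4}$$

**Theorem 1.** *Suppose that Conditions 1 and 2 hold. Let $(\pi,\ell_*)$ be either $(\pi_{\rm G},\ell_{\rm G})$ or $(\pi_{\rm S},\ell_{\rm S})$. Let $0<\zeta\le1/2$ and $\ell=2+\log(1/\zeta)$. If $\ell\le c\ell_*$, then under $H_0$, for every $p$,*
$$\left|\frac{\mathrm{pr}(\pi\le\zeta)}{\zeta}-1\right|\le C\left(\frac{\ell}{\ell_*}\right)^{1/7}.$$

At a fixed level, both tests are therefore asymptotically exact as soon as $\delta\to0$. If $\delta\asymp n^{-1/2}$, then $\pi_{\rm S}$ is accurate for $\log(1/\zeta)=o(n^{1/3})$ and $\pi_{\rm G}$ is accurate at least for $\log(1/\zeta)=o(n^{1/4})$, whatever the value of $\rho$.

### 2.4. *The normal approximation*

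We next return to the normal limit. Define
$$\hat v=1+\tfrac12(\hat\mu_4/\hat\sigma^4-3)\|a\|_2^2,\qquad\Delta=\delta+\|B^2\|_{\rm F}+\|Ba\|_2\le3\rho .$$
The factor $\hat v$ estimates the kurtosis correction suggested in § 5 of Liu et al. (2019).

**Corollary 1.** *Suppose that Condition 1 holds, $x_n\ge0$ and $\Delta(1+x_n)^3\to0$. Then under $H_0$, for either sign,*
$$\sup_{0\le x\le x_n}\left|\frac{\mathrm{pr}(\pm T_{\rm H}>x\hat v^{1/2})}{1-\Phi(x)}-1\right|\to0 .$$
*In particular, this holds if $\rho\to0$ and $x_n=o(\rho^{-1/3})$.*

*Remark* 2. Corollary 1 contains Theorem 1 of Liu et al. (2019). Their assumptions give $\|A_1\|_2\le\max\{\|\Sigma\|_2,p/(n-d)\}=o(p^{1/2})$ and $\|A_1\|_{\rm F}^2\ge\{\eta+o(1)\}p$, so $\rho\to0$. For Gaussian errors $\hat v\to1$ in probability, and by Slutsky's theorem any consistent variance estimator gives the same weak limit.

### 2.5. *Sharpness of the ranges*

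Theorem 1 gives vanishing relative error when $\log(1/\zeta)=o(\ell_*)$. The next result shows that $o$ cannot be replaced by $O$, and that the exponential moment cannot be dispensed with. In all its designs, $X$ is an intercept, the genotypes are 0 or 1, and Condition 2 holds with $K=2$. All levels are at most $1/2$, and probabilities are computed under $H_0$.

**Theorem 2.** *For parts (i) and (ii), fix a centred sub-Gaussian error law with $\omega>0$ and $E\{(\varepsilon_1^2/\sigma^2-1)^3\}>\kappa^4>0$.*

*(i) Let $0<\delta^{(q)}\le\rho^{(q)}\le1$ be any sequences with $\delta^{(q)}\to0$. Along a subsequence there are designs with $\delta\asymp\delta^{(q)}$ and $\rho\asymp\rho^{(q)}$, and levels with $\log(1/\zeta)=O(\ell_{\rm G})$, such that $\liminf\mathrm{pr}(\pi_{\rm G}\le\zeta)/\zeta>1$.*

*(ii) There are designs with $\delta\to0$, and levels with $\log(1/\zeta)=O(\ell_{\rm S})$, such that $\liminf\mathrm{pr}(\pi_{\rm S}\le\zeta)/\zeta>1$.*

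*(iii) Suppose instead that the centred errors have a finite fourth moment, but $E\exp(s|\varepsilon_1|)=\infty$ for all $s>0$. For either choice of $(\pi,\ell_*)$, there are designs and levels with $\log(1/\zeta)=o(\ell_*)$ such that $\mathrm{pr}(\pi\le\zeta)/\zeta\to\infty$.*

Each regime in (4) has its own cause. In the first, accuracy is limited by the skewness of the diagonal terms $\varepsilon_i^2$. In the third, a large statistic comes from one eigenvector, which may be carried by only $(\rho/\delta)^2$ individuals. In the second, a large diagonal contribution shifts the mean of the skewed errors, and the off-diagonal terms pass this shift to a small group of carriers.

The threshold $\ell_{\rm G}$ is smallest, and equal to $\delta^{-1/2}$, at $\rho=\delta^{1/4}$. For given $\delta$, intermediate linkage disequilibrium is thus the worst case for the Gaussian reference.

## 3. Discussion

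The proofs of Theorem 1 and Corollary 1 use only that $B$ is symmetric with $BX=0$, $\mathrm{tr}(B)=0$ and $\|B\|_{\rm F}=1$. They therefore also cover the weighted statistic of Liu et al. (2019). We have not treated their power-enhancement term.

The ranges are sharp as functions of the design indices. The examples in Theorem 2 use rare variants and may have $n$ much larger than $\delta^{-2}$. They concern the two calibrations studied here, rather than all tests; for instance, permutation is exact when $X$ is an intercept.

We do not claim that the exponent $1/7$ is optimal. For a fixed argument in the normal regime, the bound of Fang & Koike (2023) is smaller, and it allows nonidentical distributions. Our results are theoretical, and finite-sample performance remains to be studied.

## Appendix

### A.1. *Preliminaries*

By scale invariance we take $\sigma=1$. We write $H_0$ and $H_1$ for the tails $H_{\nu_0}$ and $H_{\nu_1}$, and $y$ now denotes a real number. We have $\|M\|_2\le2\rho$ and $\|M\|_{\rm F}^2+\|a\|_2^2=1$. The following published results are used.

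(F1) *Hanson–Wright inequality* (Rudelson & Vershynin, 2013), combined with Bernstein's bound for the linear term. If $U_1$ is sub-Gaussian, $W_1$ has an exponential moment and both are centred, then $E(e^{\theta Q})\le e^{C\theta^2}$ for $|\theta|\le c/\rho$. The constants depend only on the two tail bounds.

(F2) *Second-order Poincaré inequality* (Chatterjee, 2009). Let $Y=g(z)$ have variance $V$, where $z$ is a standard normal vector. Its total variation distance from $N\{E(Y),V\}$ is at most $2\sqrt5\,(E\|\nabla g\|_2^4)^{1/4}(E\|\nabla^2g\|_2^4)^{1/4}/V$.

(F3) *Talagrand's inequality* (see Bobkov & Ledoux, 1997). Let $g$ be a function of independent standard Laplace variables, with Lipschitz constants $b_2$ and $b_1$ for the $2$-norm and the $1$-norm. Then $\|g-Eg\|_{L^r}\le C(r^{1/2}b_2+rb_1)$ for $r\ge1$.

(F4) *Cramér's theorem* (Petrov, 1975, Ch. VIII). Let $S$ be the standardized sum of $N$ independent copies of a variable with an exponential moment and skewness $\gamma_3$. Uniformly for $0\le x=O(N^{1/6})$,
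$$\mathrm{pr}(S>x)=\{1-\Phi(x)\}\exp\{\gamma_3x^3/(6N^{1/2})+o(1)\}.$$

We also need four properties of the Gaussian polynomial
$$Y=c_0z_0+\sum_j\{\lambda_j(z_j^2-1)+c_jz_j\},\qquad\max_j|\lambda_j|\le2\rho,\quad c_0^2+\sum_j\lambda_j^2\ge c.\tag{A1}$$
Let $V$ be its variance and $\psi$ its cumulant generating function. For $0\le\theta\le1/(8\rho)$, let $\mathrm{pr}_\theta$ be the law tilted by $e^{\theta Y}$. Completing squares shows that, under $\mathrm{pr}_\theta$, the variable $Y-\psi'(\theta)$ has the same form, with coefficients
$$c_0,\qquad\lambda_j/(1-2\theta\lambda_j),\qquad c_j/(1-2\theta\lambda_j)^{3/2}.$$

(a) Consequently $\psi''(\theta)\asymp V$ and $|\psi'''(\theta)|\le C\sum_j(|\lambda_j|^3+|\lambda_j|c_j^2)$.

(b) By (F2), the tilted law is within $C\rho$ of $N\{\psi'(\theta),\psi''(\theta)\}$ in total variation.

(c) If $\rho$ is small enough, the tilted density is bounded by $C$. Indeed, its characteristic function at $u$ has modulus at most $e^{-c_0^2u^2/2}\prod_j(1+\lambda_j^2u^2)^{-1/4}$. Either $c_0^2$ or $\sum_j\lambda_j^2$ is bounded below. In the latter case, concavity of the logarithm and Bernoulli's inequality bound the product by $(1+4\rho^2u^2)^{-c/\rho^2}\le(1+cu^2)^{-1}$. In both cases the integral of the modulus is at most $C$.

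(d) If $\lambda_1>0$, then for all $y$ and all $u\ge0$,
$$\mathrm{pr}(Y>y-u)\le\mathrm{pr}(Y>y)\exp\{(u/\lambda_1)^{1/2}+u/(2\lambda_1)\}.\tag{A2}$$
To see this, condition on all variables but $z_1$, so that $Y$ is a constant plus $\lambda_1(z_1+m)^2$. The density of $|z_1+m|$ at $r>0$ is proportional to $\phi(r)\cosh(mr)$. Since $\cosh(mr)$ is nondecreasing, the hazard rate is at most $\phi(r)/\{1-\Phi(r)\}\le1+r$. Integrating this bound and removing the conditioning gives (A2).

### A.2. *Three lemmas*

**Lemma A1.** *Let $\nu_0$ be as in Proposition 1, $\ell\ge2$ and $\delta\ell^{1/2}\le c$. Suppose that Condition 2 holds or $\rho^2\ell\le c$. If $H_0(x)\ge e^{-\ell}$, then*
$$H_0(x-u)\le H_0(x)\exp\{C(tu)^{1/2}+Ctu\}\qquad(u\ge0).\tag{A3}$$
*If $H_0(x)\ge e^{1-\ell}$ and $t|u|\le c$, then*
$$|H_0(x+u)/H_0(x)-1|\le C(t|u|)^{1/2}.\tag{A4}$$

*Proof.* Given the variables $\xi_i$ in (2), $Q$ is a constant plus a polynomial (A1). Here $c_0=\omega\|a\|_2$ and the $\lambda_j$ are the eigenvalues of $M/2$. In particular, $H_0$ is continuous.

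Suppose first that $\rho^2\ell\le c_*$, where $c_*$ is a sufficiently small constant. We claim that the density $g$ of (A1) satisfies
$$g(y)\le C\ell^{1/2}\{\mathrm{pr}(Y>y)+e^{-\ell}\}\quad\text{for all }y.\tag{A5}$$
For $y<0$ this follows from (b) and (c).

By (c), $g(y)\le Ce^{\psi(\theta)-\theta y}$ for every admissible $\theta$. Taking $\theta=(\ell/V)^{1/2}$ and using (a) gives $g(y)\le Ce^{-\ell}$ for $y>\Gamma(\ell V)^{1/2}$, where $\Gamma$ is a large absolute constant.

For $0\le y\le\Gamma(\ell V)^{1/2}$, property (a) gives an admissible $\theta\le C(\ell/V)^{1/2}$ with $\psi'(\theta)=y$. By (b),
$$\mathrm{pr}(Y>y)\ge c\,e^{\psi(\theta)-\theta y}\,\mathrm{pr}_\theta\{0<Y-y\le(V/\ell)^{1/2}\}\ge c\,e^{\psi(\theta)-\theta y}(c\ell^{-1/2}-C\rho).$$
For small $c_*$, this proves (A5). Averaging (A5) over the $\xi_i$ shows that the hazard rate of $Q$ is at most $C\ell^{1/2}=Ct$ on $(-\infty,x]$, which gives (A3).

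Now suppose that $\rho^2\ell>c_*$. Then $1/\rho\le Ct$, and the assumption on $\delta$ gives $\delta\le\rho/(2K)$. By Condition 2, $\lambda_{\max}(M/2)\ge\rho/(4K)$. Averaging (A2) over the $\xi_i$ again gives (A3).

For $u\le0$, (A4) follows directly from (A3). For $u>0$, choose $x'$ with $H_0(x')=e^{-\ell}$. Applying (A3) at $x'$ shows that $t(x'-x)$ is bounded below. Hence $x+u\le x'$, and (A3) at $x+u$ gives (A4). $\square$

**Lemma A2.** *Let the $U_i$ be independent and centred, with $E\exp(|U_i|/K)\le2$. Put $L=MU$ and $R_i=|L_i|+|a_i|$. For $j=2,3,4$ and $\ell\ge2$,*
$$\Big\|\sum_iR_i^j\Big\|_{L^\ell}\le C(\delta^{j-2}+\ell^{j/2}\rho^2\delta^{j-2}+\ell^j\delta^j).$$

*Proof.* We have $\sum_i|a_i|^j\le\delta^{j-2}$. By symmetrization and comparison of tails (Ledoux & Talagrand, 1991, Lemma 4.6), every $L^r$ norm of $\|MU\|_j$ is at most $C$ times its value for standard Laplace variables. For such variables, $E\|MU\|_j^j\le C\sum_i\delta_i^j\le C\delta^{j-2}$. For any vector $w$,
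$$\|Mw\|_j^j\le\|Mw\|_\infty^{j-2}\|Mw\|_2^2\le4\delta^{j-2}\rho^2\|w\|_2^j,\qquad\|Mw\|_j\le\delta\|w\|_1 .$$
Now apply (F3) with $r=j\ell$. $\square$

**Lemma A3.** *Under Condition 1 and the null hypothesis, for $n\ge C$, the event $\mathcal A=\{\max_{k=2,3,4}|\hat\mu_k-\mu_k|\le Cn^{-1/3}\}$ satisfies $\mathrm{pr}(\mathcal A^{\rm c})\le3e^{-J/8}$.*

*Proof.* In a block of size $N\asymp n^{2/3}$, let $\Pi$ be the projection on the covariates and put $r=\Pi\varepsilon$. Then
$$\sum_i(\varepsilon_i-r_i)^k=\sum_i\varepsilon_i^k-k\mu_{k-1}\sum_ir_i-k\sum_i(\varepsilon_i^{k-1}-\mu_{k-1})r_i+O\Big\{\sum_i(|\varepsilon_i|+|r_i|)^{k-2}r_i^2\Big\}.$$
The first two terms differ from $N\mu_k$ by $O(N^{1/2})$ in $L^1$. The third sum is the inner product of the projections of two vectors, each with independent centred coordinates, so its $L^1$ norm is $O(d)$. The last term is also $O(d)$ in $L^1$, because $\|r_i\|_{L^4}^2\le C\Pi_{ii}$.

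By Markov's inequality, each block estimate is within $Cn^{-1/3}$ of $\mu_k$ with probability at least $3/4$. The blocks are independent, so Hoeffding's inequality completes the proof. $\square$

### A.3. *Proof of Proposition 1*

We use Lindeberg's replacement method, which Bentkus & Račkauskas (1990) applied to relative errors. As in Deng & Zhang (2020), the interpolation treats all coordinates symmetrically. This lets us sum the remainders inside one expectation.

*Step 1: a dominating function.* Let $f(y)=\{1+e^{-\theta(y-x)}\}^{-1}$ with $\theta=C_0t$. Then
$$0<f<1,\qquad f(y+u)\le e^{\theta|u|}f(y),\qquad|f^{(j)}|\le C\theta^jf\quad(j\le4).$$
Let $E_s$ denote expectation when the pairs $(U_i,W_i)$ have law $(1-s)\nu_0+s\nu_1$. If $S$ is a standard logistic variable, then $E_0f(Q)=EH_0(x+S/\theta)$. By (A3), we can fix the constant $C_0$ so large that
$$E_0f(Q)\le Ce^{-\ell}.\tag{A6}$$

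*Step 2: a differential inequality.* Let $\mathcal E\le\tau\le1$, and let $h$ be bounded and smooth, with $|h^{(j)}|\le C(t/\tau)^jf$ for $j=2,3,4$. We show that
$$\Big|\frac{\rm d}{{\rm d}s}E_sh(Q)\Big|\le C\tau^{-3}\mathcal E\{E_sf(Q)+e^{-\ell}\}.\tag{A7}$$
Write $Q=Q_{(i)}+2L_iU_i+a_iW_i$, where $(Q_{(i)},L_i)$ does not involve the $i$th pair. The derivative equals
$$\sum_iE_s\int h(Q_{(i)}+2L_iu'+a_iw')\,(\nu_1-\nu_0)({\rm d}u',{\rm d}w').$$
Expand $h$ about $Q_{(i)}$. The terms of orders zero and one cancel. Those of orders two and three are bounded by
$$Cf(Q_{(i)})\{(t/\tau)^2e_2R_i^2+(t/\tau)^3(e_3R_i^3+\delta R_i^2)\},$$
since every cubic term other than the one in $u'^3$ contains a factor $a_i$. The remainder is at most
$$C(t/\tau)^4R_i^4\int(|u'|+|w'|)^4\min\{1,f(Q_{(i)})e^{\theta|2L_iu'+a_iw'|}\}\,{\rm d}(\nu_0+\nu_1).$$

Let $\Omega_i=\{\theta|L_i|\le1/(4K)\}$. We have $\theta\delta\ell\le C\mathcal E$, which is small. Hence, on $\Omega_i$ and for $|w'|^{1/2}\le2K\ell$, the exponent in the integral is at most $(|u'|+|w'|^{1/2})/(2K)$. By (3), the region $|w'|^{1/2}>2K\ell$ contributes at most $Ce^{-\ell}$. The integral is therefore at most $C\{f(Q_{(i)})+e^{-\ell}\}$ on $\Omega_i$, and at most $C$ everywhere.

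On $\Omega_i$, Jensen's inequality also shows that the conditional mean of $f(Q)$, given all pairs but the $i$th, is at least $cf(Q_{(i)})$. The left side of (A7) is thus at most
$$C\sum_iE_s[\{f(Q)+e^{-\ell}+1(\Omega_i^{\rm c})\}Y_i],\tag{A8}$$
where
$$Y_i=(t/\tau)^2e_2R_i^2+(t/\tau)^3(e_3R_i^3+\delta R_i^2)+(t/\tau)^4R_i^4 .$$

Put $N_j=\|\sum_iR_i^j\|_{L^\ell}$. Lemma A2 and the inequalities $t^2\le\ell$, $t\rho\le1$ and $\delta\ell^{3/2}\le1$ give
$$t^2N_2\le C\ell,\qquad t^3N_3\le C(\delta\ell^{3/2}+t^3\rho^2\delta\ell^{3/2}),\qquad t^4N_4\le C\delta^2\ell^3 .$$
The quantity $t^3\rho^2\delta\ell^{3/2}$ is the minimum in the definition of $\mathcal E$. As $e_3\le C$ and $\tau\ge\mathcal E$, we obtain $\|\sum_iY_i\|_{L^\ell}\le C\tau^{-3}\mathcal E$. By Hölder's inequality and $f\le1$,
$$E_s\Big\{f(Q)\sum_iY_i\Big\}\le C\tau^{-3}\mathcal E\{E_sf(Q)\}^{1-1/\ell}\le C\tau^{-3}\mathcal E\{E_sf(Q)+e^{-\ell}\}.$$

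Next, $\|R_i\|_{L^8}\le C\delta_i$ gives $\sum_i\|Y_i\|_{L^2}\le C\tau^{-3}\mathcal E$. Bernstein's inequality gives $\mathrm{pr}(\Omega_i^{\rm c})\le2e^{-c/(\theta\delta)}\le2e^{-2\ell}$. The Cauchy–Schwarz inequality then bounds the indicator terms in (A8) by $C\tau^{-3}\mathcal Ee^{-\ell}$. This proves (A7).

*Step 3: conclusion.* Take $h=f$ and $\tau=1$ in (A7). By (A6) and Gronwall's inequality, $E_sf(Q)\le Ce^{-\ell}$ for all $s\in[0,1]$.

Now bound the indicator of $(x+u,\infty)$ above and below by smooth functions $h$ that rise from 0 to 1 over an interval of length $\tau/t$ adjacent to $x+u$. Since $f\ge c$ on these intervals, (A7) applies and gives
$$|E_1h(Q)-E_0h(Q)|\le C\tau^{-3}\mathcal EH_0(x).$$
By (A4), $|E_0h(Q)/H_0(x)-1|\le C(\tau+t|u|)^{1/2}$ for small $\tau$. The choice $\tau=\mathcal E^{2/7}$ completes the proof. $\square$

### A.4. *Proof of Theorem 1*

Let $\nu_0$ be the reference law with the true $(\kappa,\omega)$, and let $\nu_1$ be the law of $(\varepsilon_1,\varepsilon_1^2-1)$. We apply Proposition 1 to $(\nu_0,\nu_1)$, and to $(\nu_0,\hat\nu)$ for each value of $\hat\nu$ that can occur on $\mathcal A$. After enlarging $K$, all these laws satisfy (3). Since $2\le\ell\le c\ell_*\le cn^{1/3}$, Lemma A3 applies.

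In both comparisons, $e_2\le Cn^{-1/3}\le C/\ell_*$. For the Gaussian reference, $e_3\le C$, and by (4) the minimum in $\mathcal E$ is at most $(\ell/\ell_{\rm G})^{3/2}$. For the skewness-matched reference, $e_3\le Cn^{-1/3}$, and the minimum is at most $\delta\ell^2\le\ell$. In every case $\mathcal E\le C\ell/\ell_*$, and this remains true if $\ell$ is changed by at most one.

Put $r=(\ell/\ell_*)^{1/7}$ and choose $x_\pm$ with $H_0(x_\pm)=\zeta(1\pm C_1r)$. Take $C_1$ large, and then $c$ so small that $C_1r\le1/2$. Proposition 1 gives $H_{\hat\nu}(x_-)\le\zeta<H_{\hat\nu}(x_+)$ on $\mathcal A$. Hence, on $\mathcal A$,
$$2^{1/2}T_{\rm H}>x_-\ \Longrightarrow\ \pi\le\zeta\ \Longrightarrow\ 2^{1/2}T_{\rm H}>x_+ .$$

Chebyshev's inequality gives $x_\pm\ge-C$, and (F1) with $\theta=ct$ gives $x_\pm\le C\ell/t$. On $\mathcal A$, therefore, $|\hat\sigma^2x_\pm-x_\pm|\le u$, where $u=Cn^{-1/3}\ell/t$. It follows that
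$$H_1(x_-+u)-\mathrm{pr}(\mathcal A^{\rm c})\le\mathrm{pr}(\pi\le\zeta)\le H_1(x_+-u)+\mathrm{pr}(\mathcal A^{\rm c}).$$
Since $tu\le C\ell/\ell_*$, Proposition 1 shows that both tail probabilities equal $\zeta\{1+O(r)\}$. Finally, $\mathrm{pr}(\mathcal A^{\rm c})\le3e^{-\ell_*/16}\le Cr\zeta$. $\square$

### A.5. *Proof of Corollary 1*

Under the Gaussian reference, $Q$ itself has the form (A1). The $\lambda_j$ are the eigenvalues of $M$, and the $c_j$ are the coordinates of $\kappa a$ in an eigenbasis. Its variance is $2v$, where $v=1+(\mu_4-3)\|a\|_2^2/2\asymp1$. By (a),
$$|\psi'''|\le C(\|M^2\|_{\rm F}+\|Ma\|_2)\le C\Delta .$$
Also $\rho^2\le\|B^2\|_{\rm F}\le\Delta$, so $\rho(1+x_n)\to0$.

Let $y=(2v)^{1/2}x$, solve $\psi'(\theta)=y$, and put $s=\theta\psi''(\theta)^{1/2}$. Taylor expansion gives $\psi(\theta)-\theta y=-x^2/2+O(\Delta x^3)$ and $s=x\{1+O(\Delta x)\}$. By (b), uniformly for $0\le x\le x_n$,
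$$H_0(y)=e^{\psi(\theta)-\theta y}\big[e^{s^2/2}\{1-\Phi(s)\}+O(\rho)\big]=\{1-\Phi(x)\}\{1+o(1)\}.$$

Apply Proposition 1 at $y$, with $\nu_1$ as in § A.4. Here $\ell\asymp(1+x)^2$, $\rho^2\ell\to0$ and $\mathcal E\le C(\Delta\ell^{3/2}+\Delta^2\ell^3)\to0$. On $\mathcal A$, estimating $\sigma^2$ and $v$ moves the threshold by at most $u$, where $tu\le C\ell n^{-1/3}\le C\ell\Delta^{2/3}\to0$. Since $\ell n^{-1/3}\to0$, we also have $\mathrm{pr}(\mathcal A^{\rm c})=o(e^{-\ell})$. This proves the result for the upper tail. Condition 2 was not used, so the same argument applies to $-B$. $\square$

### A.6. *Proof of Theorem 2*

*Realizing a matrix by genotypes.* Let $B_0\ne0$ be a nonnegative combination of matrices $gg^{\rm T}$, where the $g$ are zero-one vectors. Let $Q_1=\varepsilon^{\rm T}B_0\varepsilon-\mathrm{tr}(B_0)$, let $Q_0$ be the reference variable (1) formed from $B_0$, and let $H_1$ and $H_0$ be their tails.

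Approximate the coefficients of $gg^{\rm T}/\|g\|_2^2$ by rationals, and include each $g$ in $G$ a proportional number of times. Append individuals whose genotypes are all zero, and let $X$ be an intercept. As $n\to\infty$ with $p$ fixed, $\|P_Xg-g\|_2\to0$ and $\|pP_X/(n-1)\|_{\rm F}\to0$. We thus obtain designs for which $B$ converges in Frobenius norm to $B_0/\|B_0\|_{\rm F}$, padded with zeros. The indices $\delta$ and $\rho$ converge, and Condition 2 eventually holds with $K=2$ because $B_0$ is positive semidefinite.

The variable (1) is linear in $B$ and has second moment $O(\|B\|_{\rm F}^2)$. With an intercept only, the moment estimators are consistent under four moments, by the law of large numbers. Hence $\pi$ converges in distribution to $H_0(Q_1)$. The function $H_0$ is continuous and strictly decreasing, since $Q_0$ has an independent normal summand. Therefore
$$\liminf\mathrm{pr}\{\pi\le H_0(x)\}\ge H_1(x).$$
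It now suffices to find matrices $B_0$ and points $x$ for which $H_1(x)/H_0(x)$ behaves as claimed. We then take $\zeta=H_0(x)$ and a sufficiently accurate design for each $B_0$.

In part (i), write $\delta$ and $\rho$ for the prescribed sequences. The threshold (4) changes by a bounded factor when its arguments do. Passing to a subsequence, either $\rho^4/\delta\to0$ or $\rho^4/\delta$ is bounded below. Let $I_1$ and $I_2$ be disjoint sets of sizes $k$ and $N$, with indicator vectors $1_1$ and $1_2$, and put $D_2=\mathrm{diag}(1_2)$. Constants may now depend on the error law and the sequences.

*Part (i) when $\rho^4/\delta\to0$.* Take
$$N=\lceil\delta^{-2}\rceil,\qquad k=\lceil\max(\rho^2/\delta^2,1/\delta)\rceil,$$
$$w=k^{-1/2}1_1+N^{-1/2}1_2,\qquad B_0=\rho ww^{\rm T}+N^{-1/2}D_2 .$$
Then $\|B_0\|_{\rm F}\asymp1$, $\|B_0\|_2\asymp\rho$, and the largest row norm is of order $\delta$.

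To see that $B_0$ is realizable, let $g$ equal 1 on $I_1$ and have independent Bernoulli entries with mean $m=(k/N)^{1/2}$ on $I_2$. Then
$$B_0=(\rho/k)E(gg^{\rm T})+\{N^{-1/2}-\rho m(1-m)/k\}D_2,$$
and both coefficients are nonnegative.

Put $\theta=\ell_{\rm G}^{1/2}$. Then $\theta\to\infty$, $\theta\rho\to0$ and
$$\max(\theta^3N^{-1/2},\ \rho^3\theta^6k^{-1/2})\to1.\tag{A9}$$
With $(U_i,W_i)$ Gaussian, write $Q_0=\tilde Q+R$, where
$$\tilde Q=\rho\{(w^{\rm T}U)^2-2\}+N^{-1/2}\sum_{i\in I_2}W_i,\qquad R=\rho\sum_iw_i^2(W_i-U_i^2+1).$$
The coefficients of $R/\delta$ have a bounded sum of squares, and each is at most $\delta^{1/2}=o(1/\theta)$. Hence $\log E(e^{\theta R/\delta})\le C\theta^2$. Hölder's inequality with exponents $1/(1-\delta)$ and $1/\delta$, together with (a), gives
$$\log E(e^{\theta Q_0})\le\log E(e^{\theta\tilde Q})+C\delta\theta^2=\log E(e^{\theta\tilde Q})+o(1).\tag{A10}$$

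Let $\Lambda$ be the joint cumulant generating function of $(\varepsilon_1,\varepsilon_1^2-1)$, and let $h\sim N(0,2\theta\rho)$. The identity $e^{\theta\rho s^2}=E(e^{hs})$ gives
$$E\{e^{\theta(Q_1+2\rho)}\}=E\exp\{k\Lambda(hk^{-1/2},0)+N\Lambda(hN^{-1/2},\theta N^{-1/2})\}.$$
For $\tilde Q$, the same formula holds with the exponent replaced by its quadratic part, $h^2+\kappa h\theta+(\mu_4-1)\theta^2/2$.

Tilt the law of $h$ by this quadratic part. It becomes normal with mean $2\kappa\rho\theta^2/(1-4\theta\rho)$ and variance $2\theta\rho/(1-4\theta\rho)\to0$. Under this law, $h=O_{\rm p}(k^{1/6})$ and $h=o_{\rm p}(\theta)$. By Taylor expansion of $\Lambda$, the difference between the two exponents is
$$\tfrac43\kappa^4\rho^3\theta^6k^{-1/2}+\tfrac16E\{(\varepsilon_1^2-1)^3\}\theta^3N^{-1/2}+o_{\rm p}(1).$$
The ratio $E(e^{\theta Q_1})/E(e^{\theta\tilde Q})$ is the tilted mean of the exponential of this difference. By (A9), (A10) and Fatou's lemma,
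$$\liminf E(e^{\theta Q_1})/E(e^{\theta Q_0})>1.\tag{A11}$$
The same comparison and (a) give $E(e^{\theta Q_1})\ge e^{c\theta^2}$.

Now use $E(e^{\theta Q_j})=\int\theta e^{\theta x}H_j(x)\,{\rm d}x$, and fix a large constant $\Gamma$. For $j=1$, the region $x<\Gamma$ contributes at most $e^{\Gamma\theta}$. By (F1), the region $x>\Gamma\theta$ contributes at most $e^{-\Gamma\theta^2}E(e^{2\theta Q_1})=o(1)$. Both contributions are negligible relative to $E(e^{\theta Q_1})$.

By (A11), some $x\in[\Gamma,\Gamma\theta]$ therefore has $H_1(x)/H_0(x)\ge1+c$. Chebyshev's inequality gives $H_0(x)\le1/2$. The independent normal summand of $Q_0$ has variance bounded below, so $H_0(x)\ge e^{-C\theta^2}$. Thus $\log(1/\zeta)=O(\ell_{\rm G})$.

*Part (i) when $\rho^4/\delta$ is bounded below.* Take $k=\lceil\rho^2/\delta^2\rceil\to\infty$ and
$$B_0=(\rho/k)1_11_1^{\rm T}+N^{-1/2}D_2,$$
with $N\ge\delta^{-2}$ to be chosen. The norms again have the required orders. Also $\ell_{\rm G}\asymp k^{1/3}$, and $\rho^2k^{1/3}$ is bounded below.

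Put $y=\Gamma k^{1/3}$ and $x=\rho(2y-1)$. Let $\tilde Q=\rho(z^2-1)+Z$, with independent $z\sim N(0,1)$ and $Z\sim N(0,\mu_4-1)$. For a large constant $\Gamma$, eventually
$$\mathrm{pr}(\tilde Q>x)\ge e^{-2y},\qquad\mathrm{pr}(|Z|>\rho y)\le e^{-3y}.$$
Let $S=k^{-1/2}\sum_{i\in I_1}\varepsilon_i$. Applying (F4) to both tails gives, uniformly for $y\le s\le3y$,
$$\frac{\mathrm{pr}(S^2>s)}{\mathrm{pr}(z^2>s)}=\cosh\Big(\frac{\kappa s^{3/2}}{6k^{1/2}}\Big)+o(1)\ge1+c .$$
Conditioning on $Z$, we obtain
$$\mathrm{pr}\{\rho(S^2-1)+Z>x\}\ge(1+c/2)\,\mathrm{pr}(\tilde Q>x).$$
By the central limit theorem, $H_1(x)$ converges to the left side as $N\to\infty$. Choose $N$ so that $H_1(x)\ge(1+c/3)\,\mathrm{pr}(\tilde Q>x)$.

Finally, $Q_0$ can be written as $\tilde Q+R$ with $R=(\rho/k)\sum_{i\in I_1}(W_i-U_i^2+1)$. Bernstein's inequality gives $\mathrm{pr}(|R|>\rho k^{-1/4})\le2\exp(-ck^{1/2})=o(e^{-2y})$. By (A2), $H_0(x)=\{1+o(1)\}\mathrm{pr}(\tilde Q>x)$. Hence $\liminf H_1(x)/H_0(x)>1$, while $\zeta\to0$ and $\log(1/\zeta)=O(k^{1/3})$.

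*Part (ii).* Take $B_0=N^{-1/2}I_N$, with $I_N$ the identity matrix, and $x=N^{1/6}$. Then $\ell_{\rm S}=N^{1/3}$. Both $Q_1$ and $Q_0$ are normalized sums with variance $\mu_4-1$. Their summands have third moments $E\{(\varepsilon_1^2-1)^3\}$ and $\kappa^4$, respectively. By (F4), $\log\{1/H_0(x)\}\asymp N^{1/3}$ and
$$\frac{H_1(x)}{H_0(x)}\to\exp\left[\frac{E\{(\varepsilon_1^2-1)^3\}-\kappa^4}{6(\mu_4-1)^3}\right]>1 .$$

*Part (iii).* Since there is no exponential moment, there is a sequence $y\to\infty$ along which $r=-\log\mathrm{pr}(|\varepsilon_1|>y)$ satisfies $r\to\infty$ and $r/y\to0$. Take
$$x=\Gamma r^{1/2},\qquad N=\lfloor y^4/(4x^2)\rfloor,\qquad B_0=N^{-1/2}I_N .$$
If $|\varepsilon_1|>y$, the first summand of $Q_1$ is at least $2x-1$. Chebyshev's inequality for the remaining summands gives $H_1(x)\ge e^{-r}/2$ eventually.

Under either reference, $Q_0$ is sub-Gaussian and has an independent $N(0,\omega^2)$ summand. For a large constant $\Gamma$, it follows that $e^{-Cr}\le H_0(x)\le e^{-2r}$. Thus $H_1(x)/H_0(x)\to\infty$, whereas
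$$\log(1/\zeta)/\ell_*\le CrN^{-1/3}=O\{(r/y)^{4/3}\}\to0.\qquad\square$$
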